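\documentclass{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[A dimension-free rate for the dual IRLS scheme]{A sharp dimension-free rate for the adaptively relaxed dual IRLS scheme in high-dimensional random $\ell^p$ regression}
\author{Claude}
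\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the dual iteratively reweighted least-squares (IRLS) scheme for $\ell^p$ regression, $p>2$, on random $M\times N$ problems. The matrix and the right-hand side have i.i.d.\ subgaussian entries with bounded densities, and $N/M$ stays away from $0$ and $1$. If the relaxation parameter is reduced by a simple residual test, then with probability $1-O(1/M)$ the error after $n$ steps is at most $((p-2)/(p-1))^{n-O(\log^2 n)}$. The base is sharp. The constants depend on $p$, the laws, and the bounds on $N/M$, but not on the dimensions. The same holds with base $2-q$ for the classical IRLS scheme with exponent $q\in(1,2)$. For a fixed relaxation parameter $\delta\geq\exp(-M)$ and a rescaled least-squares start, the dual scheme reaches the error $O(\delta^{p-1})$ in a number of steps polylogarithmic in $1/\delta$.
\end{abstract}
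\maketitle

\section{Introduction}
Given a matrix $A\in\R^{M\times N}$ and a vector $b\in\R^M$, the $\ell^p$ regression problem asks for the minimizer $u\in\R^N$ of $v\mapsto\lVert Av-b\rVert_{\ell^p}$. It is a basic task in approximation theory, statistics, and graph-based learning, and it is commonly solved by iteratively reweighted least squares (IRLS). For large exponents the classical weights lead to divergence. Storn \cite{Storn26}, building on \cite{DFTW20,BDS23}, therefore applies IRLS to the dual problem. Up to a cut-off, the resulting dual scheme (dIRLS) computes new weights from the old weights $a^n$ and the new residual $r^{n+1}$ by
\begin{align*}
a^{n+1}=|a^n r^{n+1}|^\theta\qquad\text{with }\theta\coloneqq\frac{p-2}{p-1}.
\end{align*}
Without the cut-off and up to normalization, this is the update in the extension of Lawson's algorithm by Rice and Usow \cite{RU68}.

The scheme performs very well on the random matrices that serve as the benchmark in \cite{APS19,ENV25,Storn26}, but the available theory does not explain this. With a relaxation interval $[\delta_-,\delta_+]$, the reduction of the energy error per step proven in \cite{Storn26} is of order $(\delta_-/\delta_+)^{p-2}$. In the regression experiments of that paper this number is $10^{-144}$ or less. If the interval is enlarged during the iteration, the known dimension-independent rates are algebraic \cite{DFTW20,BDS23}. The different algorithms in \cite{AKPS24,ENV25} apply to all matrices, but their bounds on the number of solves contain the factor $M^{(p-2)/(3p-2)}$. On the other hand, the local rate of the unrelaxed iteration is known to be $\theta$ \cite{Wolfe79,Osborne85}; see also \cite{HS22} for asymptotic rates in fixed dimension. Such local arguments need every component of the iterate to be close to its limit in the relative sense. They do not say how long a large problem takes to reach this state.

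We show that on random problems the rate $\theta$ governs the whole iteration, uniformly in the dimension. Let $A$ and $b$ be independent and have i.i.d.\ subgaussian entries with bounded densities, and let $\alpha\leq N/M\leq1-\alpha$ for some $\alpha>0$. This covers Gaussian data and the uniformly distributed data of \cite{Storn26}. We use only a lower cut-off $\delta$ and square it whenever a computable residual drops below $\sqrt\delta$. With probability at least $1-C/M$, the iterates obtained from the least-squares start then satisfy
\begin{align}\label{eq:intro}
|u^n-u|_2\leq\exp\big(C\log^2(n+2)\big)\,\theta^n\qquad\text{for all }n\geq1
\end{align}
(Theorem~\ref{thm:random}). In particular, $(p-1)\log(1/\tol)+C$ weighted least-squares solves give the accuracy $\tol$. The constant $C$ depends on $p$, $\alpha$, and the two laws, but not on $M$, $N$, or $\tol$. The same theorem covers the classical IRLS scheme for $\ell^q$ regression with $1<q<2$, where $\theta=2-q$. For the dIRLS scheme with a fixed cut-off $\delta\in[\exp(-M),1/4]$ and a rescaled least-squares start, we prove that the error is of order $\delta^{p-1}$ after $\log^C(1/\delta)$ steps (Theorem~\ref{thm:fixed}). The bound in \cite{Storn26} needs a power of $1/\delta$. We do not track the dependence of $C$ on $p$, and we do not treat the scheme without any cut-off.

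In high dimensions some components are far from their limits even when the mean square error is small. A component whose weight collapses recovers slowly, and meanwhile it might make other weights collapse. We exclude such cascades by showing that the rest of a random system responds to any small set of rows almost like a multiple of the identity. The exceptional components then follow decoupled scalar recursions, and these converge globally at the rate $\theta$.

The scalar response is familiar from the leave-one-out analysis of high-dimensional regression estimators by El Karoui, Bean, Bickel, Lim, and Yu \cite{EBBLY13}. We need it simultaneously for all small sets of rows. We also use that random subspaces are spread out, an idea due to Kashin \cite{Kashin77}. Adaptive cut-offs appear in \cite{DDFG10,DFTW20,BDS23}. Earlier linear rates for IRLS with random data concern exponents at most one and rely on a sparse solution or residual \cite{DDFG10,KMS21,PKV22}, while the asymptotic analysis in \cite{KRM24} draws fresh data in each step. Here there is no sparsity, and all steps use the same matrix.

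Section~\ref{sec:problem} describes a setting that contains both regression problems. Section~\ref{sec:dIRLS} introduces the scheme and proves the sharp rate under three deterministic conditions. Section~\ref{sec:appl} verifies these conditions for random data and treats the fixed cut-off.

\section{The regression problem}\label{sec:problem}
We fix $p\in(2,\infty)$ and set $q\coloneqq p/(p-1)$, so that $\theta=2-q$ and $1-\theta=q-1=1/(p-1)$. Operations on vectors in $\R^M$ act componentwise, and $t^{[\lambda]}\coloneqq|t|^\lambda\sign(t)$. On $\R^M$ we use the normalized quantities
\begin{align*}
\langle v,w\rangle\coloneqq\frac1M\sum_{i=1}^Mv_iw_i,\qquad
\|v\|_s\coloneqq\Big(\frac1M\sum_{i=1}^M|v_i|^s\Big)^{1/s},\qquad\|v\|\coloneqq\|v\|_2.
\end{align*}
The usual Euclidean norm is $|\cdot|_2$. For $S\subset\{1,\dots,M\}$ we set $\mu(S)\coloneqq|S|/M$, and $v_S$ is the vector that equals $v$ on $S$ and vanishes on the complement $S^c$.

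\subsection{Minimization problem}
Let $\R^M=U\oplus\Sigma$ be an orthogonal decomposition, and let $\cR$ and $\cS$ be affine subspaces parallel to $U$ and $\Sigma$, respectively. We seek
\begin{align}\label{eq:problem}
r\in\cR\quad\text{and}\quad\sigma\in\cS\qquad\text{with}\qquad\sigma=r^{[p-1]}.
\end{align}
This is the optimality condition for the minimization of $y\mapsto\frac1p\|y\|_p^p-\langle\tau,y\rangle$ over $\cR$, where $\tau\in\cS$ is arbitrary. Hence there is exactly one solution. The vector $\sigma$ minimizes the dual energy
\begin{align*}
J^*(\tau)\coloneqq\tfrac1q\|\tau\|_q^q-\langle\tau,r\rangle\qquad\text{over all }\tau\in\cS.
\end{align*}

\subsection{Examples}\label{subsec:examples}
Let $A$ have full column rank.

\subsubsection{Regression in $\ell^p$}
Take $U=\ran A$, $\cR=\ran A-b$, and $\cS=\Sigma=\ker A^\top$. Then $r=Au-b$ is the optimal $\ell^p$ residual, and $J^*(\tau)=\frac1q\|\tau\|_q^q+\langle\tau,b\rangle$.

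\subsubsection{Regression in $\ell^q$}
Take $\Sigma=\ran A$, $\cS=\ran A-b$, and $\cR=U=\ker A^\top$. Then $\sigma=Au-b$ is the optimal $\ell^q$ residual.

\section{Dual IRLS scheme}\label{sec:dIRLS}
\subsection{Iteration and relaxation}
Let $\sigma^0\in\cS$, let $1/4\geq\delta_0\geq\delta_1\geq\dots>0$, and set $\varepsilon_n\coloneqq\delta_n^{p-1}$. Step $n$ of the scheme computes the unique pair
\begin{align}\label{eq:scheme}
r^{n+1}\in\cR,\qquad\sigma^{n+1}=a^nr^{n+1}\in\cS,\qquad\text{where }a^n\coloneqq(|\sigma^n|\vee\varepsilon_n)^\theta.
\end{align}
For $\ell^p$ regression, $r^{n+1}=Au^{n+1}-b$ is the least-squares residual with weights $a^n$. This is the dIRLS scheme of \cite{Storn26} with $\delta_-=\delta_n$ and without an upper cut-off. For $\ell^q$ regression, $\sigma^{n+1}=Au^{n+1}-b$ is the least-squares residual with weights $1/a^n$, which is the classical IRLS scheme. We define the computable residual
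\begin{align*}
\varrho_n\coloneqq\|r^{n+1}-(\sigma^n)^{[q-1]}\|
\end{align*}
and call the following choice the \emph{adaptive relaxation}:
\begin{align}\label{eq:rule}
\delta_0\coloneqq\frac14,\qquad
\delta_{n+1}\coloneqq\begin{cases}\delta_n^2&\text{if }\varrho_n\leq\sqrt{\delta_n},\\ \delta_n&\text{otherwise}.\end{cases}
\end{align}

The relaxed energy $J_\delta^*$ results from $J^*$ by replacing the integrand $|t|^q/q$ with
\begin{align*}
\min_{h\geq\delta^{p-1}}\Big(\tfrac12h^{-\theta}t^2+\big(\tfrac1q-\tfrac12\big)h^q\Big).
\end{align*}
The minimum is attained at $h=|t|\vee\delta^{p-1}$. Hence $J_\delta^*$ increases with $\delta$, and $0\leq J_\delta^*-J^*\leq\delta^p$. We set
\begin{align*}
e^n\coloneqq\sigma^n-\sigma\in\Sigma\qquad\text{and}\qquad\cE_n\coloneqq J^*_{\delta_n}(\sigma^n)-J^*(\sigma)\geq0.
\end{align*}
Freezing $h=|\sigma^n|\vee\varepsilon_n$ gives a quadratic majorant of $J^*_{\delta_n}$ that is exact at $\sigma^n$. Its gradient at $\sigma^{n+1}$ is $r^{n+1}-r\in U$, so $\sigma^{n+1}$ is its minimizer on $\cS$. This yields the usual energy decay, cf.~\cite{DFTW20,Storn26},
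\begin{align}\label{eq:decay}
\tfrac12\big\|(\sigma^{n+1}-\sigma^n)/\sqrt{a^n}\big\|^2\leq\cE_n-\cE_{n+1}.
\end{align}

\subsection{Convergence for regular problems}
The following conditions involve the solution of \eqref{eq:problem}, but not the iterates.

\begin{definition}[Regular problem]\label{def:regular}
Let $K\geq2$ and $a\coloneqq|r|^{p-2}$. We call \eqref{eq:problem} $K$-regular if the following holds.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} We have $\|v\|\leq K\|v_{S^c}\|_1$ for all $v\in U\cup\Sigma$ and all $S$ with $\mu(S)\leq1/K$.
\item\label{R2} We have $\|r\|_p\leq K$, and $\mu(\{|r|\leq t\})\leq Kt^{1/K}$ for all $t>0$.
\item\label{R3} For each $S$ with $\mu(S)\leq1/K$ there is a number $\gamma\in[1/K,K]$ such that all $v\in U$ and $\tau\in\Sigma$ satisfy
\begin{align*}
\|(v+\gamma\tau)_S\|\leq K\Big\|\Big(\frac{\tau-av}{1+a}\Big)_{S^c}\Big\|+K\mu(S)^{1/K}\big(\|v\|+\|\tau\|\big).
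\end{align*}
\end{enumerate}
\end{definition}

Condition \ref{R3} is the scalar response mentioned in the introduction: if $\tau=av$ outside a small set, then $v\approx-\gamma\tau$ on this set. Condition \ref{R2} implies that no component of $r$ vanishes and that $\|r\|_p$ is bounded from below. In the rest of this section, the positive constants $c$ and $C$ depend only on $p$ and $K$.

\begin{theorem}[Sharp rate]\label{thm:rate}
Let \eqref{eq:problem} be $K$-regular and let $\sigma^0\in\cS$ with $\|\sigma^0\|_q\leq K$. Then the scheme \eqref{eq:scheme} with the adaptive relaxation \eqref{eq:rule} satisfies
\begin{align*}
\|\sigma^n-\sigma\|+\|r^{n+1}-r\|\leq\exp\big(C\log^2(n+2)\big)\,\theta^n\qquad\text{for all }n\geq0.
\end{align*}
Moreover, $\|\sigma^{n+1}-\sigma\|/\|\sigma^n-\sigma\|\to\theta$ unless $\sigma^n=\sigma$ for all large $n$.
\end{theorem}

We prepare the proof with four lemmas. Those on the scheme assume $K$-regularity and $\|\sigma^0\|_q\leq K$, but they allow any non-increasing sequence $\delta_n\leq1/4$.

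\begin{lemma}[Error control]\label{lem:control}
For all $n$ we have $\cE_n+\|\sigma^n\|_q\leq C$ and
\begin{gather}
c\|e^n\|^2\leq\cE_n\leq C(\varrho_n^2+\delta_n^p),\label{eq:reliable}\\
\varrho_n\leq\delta_n+\delta_n^{1-p/2}\sqrt{2(\cE_n-\cE_{n+1})}.\label{eq:progress}
\end{gather}
In particular, $\|r^{n+1}-r\|\leq C\delta_n^{1-p/2}$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:decay} and $J^*(\tau)\geq\frac1q\|\tau\|_q^q-K\|\tau\|_q$. Let $h\coloneqq|\sigma^n|\vee|\sigma|$. Taylor's formula, the Cauchy--Schwarz inequality, and \ref{R1} give
\begin{align*}
J^*(\sigma^n)-J^*(\sigma)\geq c\langle h^{-\theta}e^n,e^n\rangle\geq c\|e^n\|_1^2/\|h^\theta\|_1\geq c\|e^n\|^2.
\end{align*}
By convexity and $r^{n+1}-r\perp e^n$, the left-hand side is at most $\varrho_n\|e^n\|$. It is therefore at most $C\varrho_n^2$, and \eqref{eq:reliable} follows. Next, we have
\begin{align}\label{eq:defect}
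r^{n+1}-\sigma^n/a^n=(\sigma^{n+1}-\sigma^n)/a^n.
\end{align}
The vectors $\sigma^n/a^n$ and $(\sigma^n)^{[q-1]}$ agree where $|\sigma^n|\geq\varepsilon_n$ and differ by at most $\delta_n$ elsewhere. Thus $a^n\geq\delta_n^{p-2}$ and \eqref{eq:decay} imply \eqref{eq:progress}. The last claim follows since $(\sigma^n)^{[q-1]}$ and $r$ are bounded in $\|\cdot\|_p$.
\end{proof}

We compare one step of the scheme with the multiplication by $\theta$. Define
\begin{align*}
v^n\coloneqq r^{n+1}-r\in U,\qquad\tau^n\coloneqq e^{n+1}-\theta e^n\in\Sigma,\qquad\xi^n\coloneqq\sigma+\theta e^n-a^nr.
\end{align*}
Then \eqref{eq:scheme} reads $a^nv^n-\tau^n=\xi^n$.

\begin{lemma}[Linearization]\label{lem:linear}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{L1} Let $w\in[0,\infty)^M$ satisfy $1/\Lambda\leq w\leq\Lambda$ outside a set $S$ with $\mu(S)\leq1/K$. Then \ref{R1} alone implies $\|v\|+\|\tau\|\leq C(K,\Lambda)\|wv-\tau\|$ for all $v\in U$ and $\tau\in\Sigma$.
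\item\label{L2} We have $|\xi^n|\leq2|e^n|+\varepsilon_n$. If $\|e^n\|\leq c$, then $\|v^n\|+\|\tau^n\|\leq C\|\xi^n\|$.
\item\label{L3} If $|e_i^n|\leq\rho|\sigma_i|$ with $\rho\leq1/2$ and $\varepsilon_n\leq|\sigma_i|/2$, then
\begin{align*}
|\xi_i^n|\leq\rho|e_i^n|\qquad\text{and}\qquad|\tau_i^n-a_iv_i^n|\leq2\rho(|e_i^n|+|\tau_i^n|).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
For \ref{L1} set $\xi\coloneqq wv-\tau$. Then $\|v\|^2\leq K^2\Lambda\langle wv,v\rangle=K^2\Lambda\langle\xi,v\rangle$ and $\|\tau\|\leq K\|\tau_{S^c}\|\leq K(\Lambda\|v\|+\|\xi\|)$.

With $t\coloneqq\sigma_i^n/\sigma_i$ and $\bar t\coloneqq|t|\vee(\varepsilon_n/|\sigma_i|)$ we have $\xi_i^n=\sigma_i(1+\theta(t-1)-\bar t^{\,\theta})$. The pointwise bound in \ref{L2} follows from $|\bar t^{\,\theta}-1|\leq|\bar t-1|\leq|t-1|+\varepsilon_n/|\sigma_i|$. By \ref{R2} there is $\Lambda\in[2,C]$ such that $2/\Lambda\leq|\sigma|\leq\Lambda/2$ outside a set of measure at most $1/(2K)$. If $\|e^n\|$ is small, then $\mu(\{|e^n|>1/\Lambda\})\leq1/(2K)$, and \ref{L1} applies to $w=a^n$.

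In \ref{L3} we have $\bar t=t\in[1/2,3/2]$, and the first bound is Taylor's formula. Moreover, $|a_i^n-a_i|=a_i^n|1-t^{-\theta}|\leq2\rho a_i^n$. This gives $|\tau_i^n-a_iv_i^n|\leq|\xi_i^n|+2\rho|\tau_i^n+\xi_i^n|$.
\end{proof}

The components to which \ref{L3} does not apply are handled by the next lemma. Its logarithmic prefactor already occurs in an explicit example in \cite{DFTW20}.

\begin{lemma}[Scalar recursion]\label{lem:scalar}
Let $y>0$, $\gamma\geq1/K$, and $0<\varepsilon\leq1/4$. Suppose that real numbers $y_0,\dots,y_T$ and $w_k\in[-W,W]$ satisfy, with $b_k\coloneqq(|y_k|\vee\varepsilon)^\theta$,
\begin{align}\label{eq:scalar}
y_{k+1}=\frac{b_k}{1+\gamma b_k}\big(y^{1-\theta}+\gamma(1-\theta)y+\gamma\theta y_k+w_k\big)\qquad\text{for }0\leq k<T.
\end{align}
Then $|y_k-y|\leq C\log(1/\varepsilon)\,\theta^k|y_0-y|+C(W+\varepsilon)$ for $0\leq k\leq T$.
\end{lemma}
\begin{proof}
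Set $\lambda_k\coloneqq\gamma b_k/(1+\gamma b_k)\in[c\varepsilon,1)$ and $\omega\coloneqq W/(\gamma(1-\theta))\leq CW$. Then
\begin{align}\label{eq:convex}
y_{k+1}=(1-\lambda_k)\,b_ky^{1-\theta}+\lambda_k\big((1-\theta)y+\theta y_k+w_k/\gamma\big).
\end{align}

\textit{Step 1 (Upper bound).}
Young's inequality gives $b_ky^{1-\theta}\leq\theta(|y_k|+\varepsilon)+(1-\theta)y$. Hence $|y_{k+1}|-y\leq\theta(|y_k|-y)+\varepsilon+(1-\theta)\omega$, and so
\begin{align*}
|y_k|-y\leq\theta^k|y_0-y|+\omega+\varepsilon/(1-\theta).
\end{align*}
This proves the lemma if $y\leq\omega$. Otherwise let $x\coloneqq y-\omega>0$. It remains to show $x-y_k\leq C\log(1/\varepsilon)\theta^k|y_0-y|$. We use that \eqref{eq:convex} implies
\begin{align}\label{eq:lower}
y_{k+1}\geq(1-\lambda_k)\,b_kx^{1-\theta}+\lambda_k\big((1-\theta)x+\theta y_k\big).
\end{align}

\textit{Step 2 (Negative iterates).}
Let $j$ be the first index with $y_j\geq0$, and let $j=T+1$ if there is none. If $y_{k+1}<0$, then the last bracket in \eqref{eq:lower} is negative, and therefore $y_{k+1}\geq(1-\theta)x+\theta y_k$. Consequently,
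\begin{align}\label{eq:negative}
x-y_k\leq\theta^k(x-y_0)\leq\theta^k|y_0-y|\qquad\text{for all }k<j.
\end{align}

\textit{Step 3 (Non-negative iterates).}
If $y_k\geq0$, then \eqref{eq:lower} and Young's inequality yield
\begin{align*}
y_{k+1}\geq y_k^\theta x^{1-\theta}\qquad\text{and}\qquad y_{k+1}\geq\lambda_k(1-\theta)x\geq c\varepsilon x.
\end{align*}
Thus $y_l>0$ implies $x-y_k\leq x\log(x/y_k)\leq\theta^{k-l}x\log(x/y_l)$ for all $k\geq l$. If $y_0\geq x/2$, we take $l=0$ and use $x\log(x/y_0)\leq2|y_0-y|$. If $y_0<x/2$, we have $x\leq2\theta^{j-1}|y_0-y|$. This is clear for $j=0$ and follows from \eqref{eq:negative} for $j\geq1$. The claim for $k=j$ then results from $x-y_j\leq x$. For $k>j$ we take $l=j+1$ and use $\log(x/y_{j+1})\leq C\log(1/\varepsilon)$.
\end{proof}

\begin{lemma}[Decoupling]\label{lem:window}
There are $\kappa,\eta_0\in(0,1)$ depending only on $p$ and $K$ with the following property. Let $\varepsilon\leq\eta\leq\eta_0$ and $1\leq T\leq\eta^{-\kappa}$. If $\varepsilon_k=\varepsilon$ and $\|e^k\|\leq\eta$ for $n\leq k<n+T$, then
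\begin{align*}
\|e^{n+T}\|\leq CT\log(1/\varepsilon)\,(\theta^T+\eta^\kappa)\,\|e^n\|+C\varepsilon.
\end{align*}
\end{lemma}
\begin{proof}
We may assume $n=0$. Set $\kappa\coloneqq1/(8K^2(p-1))$, $\rho\coloneqq\eta^{1/4}$, $D\coloneqq\log(1/\varepsilon)$, and $E\coloneqq\max_{k\leq T}\|e^k\|$. By \ref{R2} and Chebyshev's inequality, the exceptional set
\begin{align*}
S\coloneqq\{|\sigma|<\rho\}\cup\bigcup_{k<T}\{|e^k|>\rho^2\}
\end{align*}
satisfies $\mu(S)\leq K\eta^{2K\kappa}+T\eta\leq C\eta^{2K\kappa}\leq1/K$ if $\eta_0$ is small. For $k<T$, Lemma~\ref{lem:linear}\ref{L2} gives $\|v^k\|+\|\tau^k\|\leq C(E+\varepsilon)$, and Lemma~\ref{lem:linear}\ref{L3} applies on $S^c$. With $\gamma$ from \ref{R3}, the vectors $w^k\coloneqq(v^k+\gamma\tau^k)_S$ thus satisfy $\|w^k\|\leq C\eta^{2\kappa}(E+\varepsilon)$. For their componentwise maximum $W\coloneqq\max_{k<T}|w^k|$ we obtain
\begin{align*}
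\|W\|\leq C\sqrt T\,\eta^{2\kappa}(E+\varepsilon)\leq C\eta^\kappa(E+\varepsilon).
\end{align*}
On $S$ we have $\sigma^{k+1}=a^k(r+w^k-\gamma\tau^k)$ and $\tau^k=\sigma^{k+1}-(1-\theta)\sigma-\theta\sigma^k$. For each $i\in S$, the numbers $y=|\sigma_i|$ and $y_k=\sign(\sigma_i)\sigma_i^k$ therefore solve \eqref{eq:scalar} with $|w_k|\leq W_i$. Lemma~\ref{lem:scalar} shows
\begin{align*}
\|e_S^k\|\leq CD\theta^k\|e^0\|+C\eta^\kappa E+C\varepsilon.
\end{align*}
By Lemma~\ref{lem:linear} we have $\|\tau^k\|\leq C\|\xi^k\|\leq C(\|e^k_S\|+\varepsilon+\rho E)$, so $\|\tau^k\|$ obeys the same bound. Summing the recursion $e^{k+1}=\theta e^k+\tau^k$ leads to
\begin{align*}
\|e^k\|\leq CDT\theta^k\|e^0\|+C\eta^\kappa E+C\varepsilon\qquad\text{for all }k\leq T.
\end{align*}
For small $\eta_0$ this implies $E\leq CDT\|e^0\|+C\varepsilon$. We insert this bound and take $k=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
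Stage $j\geq0$ consists of the steps $n_j\leq n<n_{j+1}$ with $\delta_n=4^{-2^j}$.

\textit{Step 1 (Early stages).}
If the test in \eqref{eq:rule} fails, then $\varrho_n>2\delta_n$, and \eqref{eq:progress} gives $\cE_n-\cE_{n+1}\geq\delta_n^p/2$. Hence every stage ends, and $n_j$ is bounded in terms of $j$, $p$, and $K$. By Lemma~\ref{lem:control}, the asserted bound holds in the stages $j<j_0$ for any fixed $j_0=j_0(p,K)$. We choose $j_0$ so large that all smallness conditions below are met.

\textit{Step 2 (One stage).}
Let $j\geq j_0$, let $\delta$ and $\varepsilon$ be the parameters of stage $j$, and let $D\coloneqq\log(1/\varepsilon)$. The test succeeded in step $n_j-1$ with the parameter $\sqrt\delta$. Hence \eqref{eq:reliable} and the monotonicity of $\cE_n$ show
\begin{align}\label{eq:apriori}
\|e^n\|\leq\eta\coloneqq C\delta^{1/4}\qquad\text{for all }n\geq n_j.
\end{align}
Within the stage, Lemma~\ref{lem:linear}\ref{L2} and the H\"older continuity of $t^{[q-1]}$ give $\varrho_n\leq C(\|e^n\|+\varepsilon)+2\|e^n\|^{q-1}$. So the test succeeds as soon as $\|e^n\|\leq\varepsilon^{3/4}$.

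For $1\leq T\leq cD$ we have $\eta^\kappa\leq\theta^T$ and $T\leq\eta^{-\kappa}$. Lemma~\ref{lem:window} then gives $\|e^{n+T}\|\leq CD^2\theta^T\|e^n\|+C\varepsilon$ whenever $n_j\leq n<n+T\leq n_{j+1}$. Let $k^*\coloneqq\lceil D/\log(1/\theta)\rceil$ and $\ell\coloneqq n_{j+1}-n_j$. A bounded number of applications yields a constant $C_1$ with
\begin{align}\label{eq:stage}
\|e^{n_j+k}\|\leq D^{C_1}\big(\theta^k\|e^{n_j}\|+\varepsilon\big)\qquad\text{for }0\leq k\leq\min\{\ell,k^*+1\}.
\end{align}
For $k=k^*$ the right-hand side is at most $2D^{C_1}\varepsilon\leq\varepsilon^{3/4}$. Hence $\ell\leq k^*+1$, and \eqref{eq:stage} covers the whole stage.

Set $x_n\coloneqq\|e^n\|+\varepsilon_n$. We claim that $\varepsilon\leq\theta^{\ell-2}x_{n_j}$. This is trivial for $\ell=1$. For $\ell\geq2$ the test failed in step $n_j+\ell-2$. The error in this step thus exceeds $2D^{C_1}\varepsilon$, and \eqref{eq:stage} proves the claim. We conclude that
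\begin{align}\label{eq:stage2}
x_{n_j+k}\leq D^C\theta^kx_{n_j}\qquad\text{for }0\leq k\leq\ell.
\end{align}

\textit{Step 3 (All stages).}
In stage $j$ we have $D=2^j(p-1)\log4$. For $n$ in this stage, \eqref{eq:stage2} gives $x_n\leq\exp(Cj^2)\theta^n$, while \eqref{eq:apriori} gives $x_n\leq C\exp(-c2^j)$. We use the second bound if $c2^j\geq n\log(1/\theta)$. Otherwise $j\leq C\log(n+2)$, and we use the first. Since $\|r^{n+1}-r\|\leq Cx_n$ by Lemma~\ref{lem:linear}\ref{L2}, the estimate follows.

\textit{Step 4 (Sharpness).}
We have $e^n\to0$, $\varepsilon_n\to0$, and $\min_i|\sigma_i|>0$. So Lemma~\ref{lem:linear}\ref{L3} eventually applies to all components, with $\rho\to0$. This gives $\|e^{n+1}-\theta e^n\|=o(\|e^n\|)$.
\end{proof}

\section{Applications}\label{sec:appl}
We now turn to the regression problems of Section~\ref{subsec:examples} with random data.

\begin{assumption}[Random data]\label{ass:random}
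The entries of $A\in\R^{M\times N}$ are i.i.d., the entries of $b\in\R^M$ are i.i.d., and $A$ and $b$ are independent. Both laws are subgaussian and have bounded densities. They need not be centered. Moreover, $\alpha\leq N/M\leq1-\alpha$ for some $\alpha>0$.
\end{assumption}

Adding a vector $Au^\circ$ to $b$ shifts $u$ and all $u^n$ by $u^\circ$, so linear models with i.i.d.\ noise are included. From now on, constants depend only on $p$, $\alpha$, and the two laws. We may assume that $M$ is large, since the statements are void otherwise.

\subsection{Adaptive relaxation}
Our main result reads as follows.

\begin{theorem}[Dimension-free rate for random data]\label{thm:random}
Suppose Assumption~\ref{ass:random} and consider $\ell^s$ regression with $s\in\{p,q\}$. There are constants $K$ and $C$ such that the problem is $K$-regular with probability at least $1-C/M$. On an event of this probability, the scheme \eqref{eq:scheme}--\eqref{eq:rule}, with the ordinary least-squares residual as $\sigma^0$, satisfies \eqref{eq:intro} and the conclusions of Theorem~\ref{thm:rate}.
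\end{theorem}

The proof uses the following facts on independent random variables with uniformly bounded subgaussian norms, and on nets.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If the variables are centered, a linear combination with a unit coefficient vector has a bounded subgaussian norm. A matrix of such variables with $M$ rows and at most $M$ columns has operator norm at most $C\sqrt M$ with probability at least $1-2\exp(-M)$ \cite[Prop.~2.6.1, Thm.~4.4.5]{Vershynin18}.
\item\label{F2} Let $g\in\R^N$ consist of such variables with mean zero and variance one, and let $\|H\|_\op\leq C$ and $0<\lambda\leq1$. Then $|g^\top Hg-\tr H|>\lambda M$ has probability at most $2\exp(-c\lambda^2M)$. This is the Hanson--Wright inequality \cite[Thm.~1.1]{RV13}.
\item\label{F3} If a random vector has independent entries with uniformly bounded densities, then its orthogonal projection onto any $d$-dimensional subspace has a density bounded by $C^d$ \cite[Thm.~1.1]{RV15}. Hence the projection lies in a given ball of radius $t\sqrt d$ with probability at most $(Ct)^d$.
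\item\label{F4} For $t\leq1$, each subset of the unit ball of $\R^d$ has a $t$-net of at most $(3/t)^d$ points. The norm of a bilinear or symmetric quadratic form is at most twice its largest absolute value on $1/4$-nets of the spheres \cite[Sec.~4.2, 4.4]{Vershynin18}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For a nonempty set $S$ we write $\beta\coloneqq\mu(S)$. We call $S$ \emph{small} if $\beta$ lies below a constant, which is decreased finitely often during the proof. There are at most $(3/\beta)^{\beta M}$ sets of measure $\beta$. So events of probability at most $C\exp(-c\sqrt\beta M)$ can be excluded for all small $S$ simultaneously, at the total cost $\sum_{k\geq1}C\exp(-c\sqrt{kM})\leq C/M$. We call such events \emph{negligible}.

\textit{Step 1 (Normalization).}
After scaling $A$, its entries have variance one and some mean $m$. Let $G\coloneqq A-m\one\one^\top$. Let $Q\in\R^{N\times N}$ act as the identity on $\one^\perp$ and as the factor $(1+m^2N)^{-1/2}$ on $\one$. Then
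\begin{align*}
X\coloneqq AQ=GQ+\one\nu^\top\qquad\text{with}\qquad|Qx|_2^2+(\nu^\top x)^2=|x|_2^2\quad\text{for all }x\in\R^N,
\end{align*}
where $\nu\coloneqq mQ\one$. The matrices $X$ and $A$ have the same range. By \ref{F1} and Chebyshev's inequality, we may assume that $\|G\|_\op+\|X\|_\op\leq C\sqrt M$ and $\|b\|_p\leq C$.

Let $X_S$ and $G_S$ denote the submatrices with rows in $S$. Let $H$ be symmetric and independent of these rows with $\|H\|_\op\leq C$. For a unit vector $y$, fact \ref{F2} applies to $g=G_S^\top y$ and the matrix $QHQ$. We take $\lambda=\beta^{1/4}$, use \ref{F4}, and note that $\|X_S-G_SQ\|_\op\leq\sqrt{\beta M}$. Outside a negligible event we obtain
\begin{align}\label{eq:HW}
\|M^{-1}X_SHX_S^\top-\gamma I\|_\op\leq C\beta^{1/4}\qquad\text{with }\gamma\coloneqq M^{-1}\tr(QHQ).
\end{align}

\textit{Step 2 (Proof of \ref{R1}).}
We first show that, up to probability $\exp(-M)$,
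\begin{align}\label{eq:smin}
\|(Xx)_{S^c}\|\geq c|x|_2\qquad\text{for all }x\in\R^N\text{ and }\mu(S)\leq\alpha/2.
\end{align}
Let $|x|_2=1$. If $|Qx|_2$ is below a small constant, the term $\one\nu^\top x$ dominates and \eqref{eq:smin} holds. We cover the rest of the sphere by a $t$-net. For a point $x$ of the net, the entries of $Xx$ are independent with bounded densities. So $\|(Xx)_{S^c}\|\leq Ct$ has probability at most $(C't)^{(1-\alpha/2)M}$ by \ref{F3}. There are at most $2^M(3/t)^{(1-\alpha)M}$ pairs $(S,x)$, and a sufficiently small constant $t$ gives \eqref{eq:smin}.

Next, \eqref{eq:HW} with $H=I$ and $\gamma\geq(N-1)/M$ shows $|X^\top\tau_S|_2\geq c\sqrt M|\tau_S|_2$ for all $\tau$ and all small $S$. If $\tau\in\ker A^\top$, then $X^\top\tau_S=-X^\top\tau_{S^c}$, and hence $\|\tau_S\|\leq C\|\tau_{S^c}\|$.

So there is $\beta_0>0$ with $\|v\|\leq C\|v_{S^c}\|$ for all $v\in\ran A\cup\ker A^\top$ and $\mu(S)\leq2\beta_0$. If $\mu(S)\leq\beta_0$, we add to $S$ the indices with $|v_i|>\|v_{S^c}\|_1/\beta_0$. This proves \ref{R1}.

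\textit{Step 3 (Leaving out rows).}
Let $z\coloneqq Au-b$ be the optimal residual and $z^*\coloneqq z^{[s-1]}\in\ker A^\top$. Then $\|z\|_s\leq C$, and \ref{R1} gives $\|z^*\|\leq C$. For small $S$, let $x^S$ minimize $\|(Xx-b)_{S^c}\|_s$ and set $z^S\coloneqq Xx^S-b$. The vector $x^S$ depends only on the rows of $(A,b)$ outside $S$. Moreover, $\|(z^S)_{S^c}\|_s\leq C$, so that $|x^S|_2\leq C$ by \ref{R1} and \eqref{eq:smin}.

Given the rows outside $S$, the entries $z_i^S$ with $i\in S$ are independent. They have bounded densities because of $b_i$. If $|x^S|_2\leq C$, they also have bounded subgaussian norms, and then $\|(z^S)_S\|>\beta^{1/4}$ has probability at most $2^{\beta M}\exp(-c\sqrt\beta M)$, which is negligible. By \ref{F3}, the event $\|(z^S)_S\|\leq c_1\beta^{5/2}$ has probability at most $(Cc_1\beta^2)^{|S|}$. For small $c_1$, the sum of these probabilities over all small $S$ is at most $\sum_{1\leq k\leq M/2}(k/M)^k\leq C/M$. We may thus assume
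\begin{align}\label{eq:leaveout}
c\beta^{5/2}\leq\|(z^S)_S\|\leq\beta^{1/4}\qquad\text{for all small }S.
\end{align}
We test the optimality conditions of $z$ and $z^S$ with $d\coloneqq z^S-z\in\ran A$ and obtain
\begin{align*}
\big\langle\big((z^S)^{[s-1]}-z^{[s-1]}\big)_{S^c},d\big\rangle=\langle z^*_S,d\rangle.
\end{align*}
The summands on the left are at least $c(|z_i^S|+|z_i|)^{s-2}d_i^2$. Hence the left-hand side is at least $c\|d_{S^c}\|_1^{s\vee2}$, by Jensen's inequality for $s>2$ and by the Cauchy--Schwarz inequality for $s<2$. With \ref{R1} we arrive at
\begin{align}\label{eq:compare}
\|d\|^{s\vee2}\leq C\langle z_S^*,d\rangle.
\end{align}

\textit{Step 4 (Proof of \ref{R2}).}
Let $t\leq1$ and let $S\subset\{|z|\leq t\}$ be small. Then \eqref{eq:compare} implies $\|d\|\leq Ct^{q-1}$ for both values of $s$. By \eqref{eq:leaveout} we have $c\beta^{5/2}\leq t+\|d\|\leq Ct^{q-1}$. For $t$ below a constant, this forces $\{|z|\leq t\}$ itself to be small or empty. Therefore $\mu(\{|z|\leq t\})\leq Ct^{2(q-1)/5}$ for all $t>0$. Since $r=z$ for $s=p$ and $r=z^*$ for $s=q$, this proves \ref{R2}.

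\textit{Step 5 (Response to a small set).}
Let $S$ be small. We have $\langle z_S^*,d\rangle\leq\langle z_S^*,z^S\rangle\leq C\beta^{1/4}$, so \eqref{eq:compare} gives $\|d\|\leq C\beta^{1/(4p)}$. With $\bar\beta\coloneqq\beta^{1/(8p)}$, the set $R\coloneqq\{|d|>\bar\beta\}\setminus S$ thus satisfies $\mu(R)\leq C\bar\beta^2\leq\bar\beta$. Define
\begin{gather*}
w\coloneqq\big((|z^S|\vee\beta)^{s-2}\big)_{S^c},\qquad H\coloneqq\big(M^{-1}X^\top\diag(w)X\big)^{-1},\\
L_1h\coloneqq(XHh)_{S^c},\qquad L_2h\coloneqq w\,XHh\qquad\text{for }h\in\R^N.
\end{gather*}
These objects depend only on the rows outside $S$. By Step~4, $\|z\|_s\leq C$, and the bound on $\mu(R)$, the weights $w$ satisfy the assumption of Lemma~\ref{lem:linear}\ref{L1} with a constant $\Lambda$. We use that statement for $v\in\ran A$ and $\tau\in\ker A^\top$, which is allowed because \ref{R1} is symmetric in the two spaces. By \eqref{eq:smin}, every $h$ can be written as $M^{-1}X^\top\xi$ with $\|\xi\|\leq C|h|_2$, and then $wXHh-\xi\in\ker A^\top$. It follows that
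\begin{align}\label{eq:bounded}
|Hh|_2+\|L_1h\|+\|L_2h\|\leq C|h|_2\qquad\text{for all }h\in\R^N.
\end{align}
Property \eqref{eq:bounded} is determined by the rows outside $S$, and it holds on the events retained so far. To exclude further events, it thus suffices to condition on rows outside $S$ that satisfy \eqref{eq:bounded}.

For $y$ supported in $S$ with $\|y\|=1$ we set
\begin{align*}
h_y\coloneqq M^{-1}X^\top y,\qquad v_y\coloneqq XHh_y\in\ran A,\qquad\tau_y\coloneqq wv_y-y\in\ker A^\top.
\end{align*}
Then $\|v_y\|+\|\tau_y\|\leq C$. On $S^c$ we have $v_y=L_1h_y$ and $\tau_y=L_2h_y$. On $S$ we have, by \eqref{eq:HW},
\begin{align}\label{eq:onS}
(\tau_y)_S=-y\qquad\text{and}\qquad\|(v_y)_S-\gamma y\|\leq C\beta^{1/4}.
\end{align}
Clearly $\gamma\leq C$. Applying \ref{R1} on the set where $1/\Lambda\leq w\leq\Lambda$ gives $1\leq\|\tau_y\|\leq C\|v_y\|$ and $\langle y,v_y\rangle=\langle wv_y,v_y\rangle\geq c\|v_y\|^2$. With \eqref{eq:onS}, this shows $\gamma\geq c$ for small $S$.

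Outside a negligible event we also have, for all such $y$,
\begin{align}\label{eq:onR}
\|(v_y)_R\|+\|(\tau_y)_R\|\leq C\bar\beta^{1/4}.
\end{align}
Indeed, $|h_y-M^{-1}QG^\top y|_2\leq\sqrt\beta$. For fixed $y$, fixed $y'$ with $\|y'\|=1$, and $l\in\{1,2\}$, the variable $\langle y',L_lM^{-1}QG^\top y\rangle$ has subgaussian norm at most $C/\sqrt M$ by \ref{F1} and \eqref{eq:bounded}. Its modulus exceeds $\bar\beta^{1/4}$ with probability at most $2\exp(-c\bar\beta^{1/2}M)$. We take the union over all sets $R'$ with $\mu(R')\leq\bar\beta$ and over $1/4$-nets of vectors $y$ supported in $S$ and $y'$ supported in $R'$. This costs the factor $\exp(C\bar\beta\log(1/\bar\beta)M)$. As $\bar\beta\geq\beta$, the union is negligible, and \eqref{eq:onR} follows.

\textit{Step 6 (Proof of \ref{R3}).}
Let $v\in\ran A$ and $\tau\in\ker A^\top$. We split the sum in the identity
\begin{align*}
\langle v_y,\tau\rangle-\langle\tau_y,v\rangle=0
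\end{align*}
into three parts. By \eqref{eq:onS}, the part over $S$ equals $\langle y,v+\gamma\tau\rangle$ up to an error $C\beta^{1/4}\|\tau\|$. By \eqref{eq:onR}, the part over $R$ has modulus at most $C\bar\beta^{1/4}(\|v\|+\|\tau\|)$. On the remaining indices we have
\begin{align*}
v_y\tau-\tau_yv=(v_y+\tau_y)\Big(\frac{\tau+v}{1+w}-v\Big).
\end{align*}
The function $t\mapsto1/(1+t^{s-2})$ is H\"older continuous on $(0,\infty)$. On these indices we may therefore replace $w$ by $\hat a\coloneqq|z|^{s-2}$, which changes the last bracket by at most $C\beta^c|\tau+v|$. Taking the supremum over $y$, we obtain
\begin{align*}
\|(v+\gamma\tau)_S\|\leq C\Big\|\Big(\frac{\tau-\hat av}{1+\hat a}\Big)_{S^c}\Big\|+C\beta^c(\|v\|+\|\tau\|).
\end{align*}
For $s=p$ this is \ref{R3}. For $s=q$ the two spaces are interchanged and $\hat a=1/a$. Dividing by $\gamma$ then gives \ref{R3} with $1/\gamma$ in place of $\gamma$.

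\textit{Step 7 (Conclusion).}
The conditions in Definition~\ref{def:regular} become weaker as $K$ grows, so they hold with a common constant. In both examples the least-squares residual lies in $\cS$ and has norm at most $\|b\|\leq C$. Thus Theorem~\ref{thm:rate} applies. Finally, \eqref{eq:smin} and $\|Q\|_\op\leq1$ give $|u^n-u|_2\leq C\|A(u^n-u)\|$, and \eqref{eq:intro} follows.
\end{proof}

\begin{corollary}[Number of solves]
Let $0<\tol\leq1$. On the event of Theorem~\ref{thm:random}, the iterates considered there satisfy $|u^n-u|_2\leq\tol$ for all $n\geq(p-1)\log(1/\tol)+C$. For $s=p$ they also satisfy
\begin{align*}
\|Au^n-b\|_p\leq(1+\tol)\|Au-b\|_p\qquad\text{for all }n\geq\tfrac{p-1}2\log(M/\tol)+C.
\end{align*}
\end{corollary}
\begin{proof}
Since $\theta<\exp(-1/(p-1))$, the bounds in \eqref{eq:intro} and Theorem~\ref{thm:rate} are at most $C\exp(-n/(p-1))$. For the second claim let $v\coloneqq r^n-r$, so that $\|v\|_p^2\leq M\|v\|^2$ and $\langle\sigma,v\rangle=0$. If $\|v\|_p\leq1$, Taylor's formula and H\"older's inequality give $\|r^n\|_p^p-\|r\|_p^p\leq C\|v\|_p^2$. We conclude with $\|r\|_p\geq c$.
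\end{proof}

\subsection{Fixed relaxation}
We finally consider $\ell^p$ regression with a cut-off that is small from the first step on, as in the experiments of \cite{Storn26}. Let $r^0$ be the ordinary least-squares residual.

\begin{theorem}[Fixed cut-off]\label{thm:fixed}
Suppose Assumption~\ref{ass:random} and let $\delta\in[\exp(-M),1/4]$. Apply \eqref{eq:scheme} to $\ell^p$ regression with $\delta_n=\delta$ for all $n$, and let $\sigma^0$ be the multiple of $r^0$ that minimizes $J^*$. Then, with probability at least $1-C/M$,
\begin{align*}
\|\sigma^n-\sigma\|+|u^{n+1}-u|_2\leq C\delta^{p-1}\qquad\text{for all }n\geq\log^C(1/\delta).
\end{align*}
\end{theorem}

The proof shows $\|\sigma^n\|\leq C$. An upper cut-off with $\delta_+^{p-1}\geq C\sqrt M$ is therefore never active, and the theorem also applies to the two-sided scheme of \cite{Storn26} with such a $\delta_+$.

The new difficulty is that many weights may collapse while the error is still large. The following lemma limits how many can do so in a step with little progress.

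\begin{lemma}[Few simultaneous zeros]\label{lem:zeros}
Suppose Assumption~\ref{ass:random} and let $\Lambda\geq1$. There are constants $c$ and $C$, depending also on $\Lambda$, such that for each $t\in(0,c)$ the following holds with probability at least $1-C/M$. Let $y\in\ran A-b$ and $\tau\in\ker A^\top$ with $1/\Lambda\leq\|\tau\|\leq\Lambda$, and set
\begin{align*}
Z\coloneqq\{|\tau|\leq t,\ |y|\leq t\},\qquad F\coloneqq\{|\tau|>t,\ |y-\tau^{[q-1]}|>t\}.
\end{align*}
If $\mu(F)\leq c$, then $\mu(Z)\leq\mu(F)+C/\log(1/t)+5/M$.
\end{lemma}
\begin{proof}
Let $\bar G\in\R^{M\times(N+1)}$ be the matrix $(A,b)$ minus its expectation. We may assume \ref{R1} and $\|\bar G\|_\op\leq C\sqrt M$. Write $\lambda y=\bar Gx+m\one$ with $|x|_2=1$, $\lambda\in(0,1]$, and $m\in\R$. Since $\|\tau\|_1\geq c$ and $\|\tau\|\leq\Lambda$, the modulus of $\tau$ lies between two positive constants on a set of constant measure. If $t$ and $\mu(F)$ are small, then $|y|\leq C$ on half of this set. Hence $|m|\leq C$ and $\|\lambda y\|\leq C$.

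Let $B\coloneqq\{|\tau|>t\}\setminus F$ and $B'\coloneqq\{|\tau|\leq t\}\setminus Z$, and round $\lambda$ and $m$ to multiples $\lambda'\geq0$ and $m'$ of $t$. The pair $(\lambda y,\tau)$ has $\|\cdot\|$-distance at most $Ct$ from the set of all $(y',\tau')$ with $\|y'\|+\|\tau'\|\leq C$ and
\begin{align*}
y'=\tau'=0\text{ on }Z,\qquad\tau'=0\text{ on }B',\qquad y'=\lambda'(\tau')^{[q-1]}\text{ on }B.
\end{align*}
On $B$, both $y_i'$ and $\tau_i'$ are $1$-Lipschitz functions of $y_i'+\tau_i'$. So this set has a $Ct$-net of at most $(C/t)^{M-|Z|+|F|}$ points. There are at most $(C/t)^{N+3}$ choices for $\lambda'$, $m'$, and a point $x'$ in a $t$-net of the unit sphere.

Let $P$ be the orthogonal projection onto an $(N-2)$-dimensional subspace, depending only on $x'$, of $\{h\in\R^{N+1}\colon h_{N+1}=0,\ h\perp\one,\ h\perp x'\}$. Then $A^\top\tau=0$ implies $P\bar G^\top\tau=0$. Hence one of the net points satisfies $\|\tau'\|\geq c$ and
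\begin{align*}
|\bar Gx'+m'\one-y'|_2+|P\bar G^\top\tau'|_2/|\tau'|_2\leq Ct\sqrt M.
\end{align*}
The map $\bar G\mapsto(\bar Gx',P\bar G^\top\tau'/|\tau'|_2)$ consists of $M+N-2$ orthonormal linear functionals of the entries of $\bar G$. By \ref{F3}, the last inequality has probability at most $(Ct)^{M+N-2}$ for each net point. For a fixed partition $(Z,F,B,B')$ the total probability is thus at most $C^Mt^{|Z|-|F|-5}$. There are $4^M$ partitions. For large $C'$, those with $|Z|-|F|>5+C'M/\log(1/t)$ contribute at most $\exp(-M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We work on the event of Theorem~\ref{thm:random}. We have $\langle\sigma,r^0\rangle=\|r\|_p^p\geq c$ and $\|\sigma\|\leq C$. Hence $\|r^0\|\geq c$ and
\begin{align*}
J^*(\sigma^0)=-\tfrac1p\big(\|r^0\|^2/\|r^0\|_q\big)^p\leq-c.
\end{align*}
In particular, $\|\sigma^0\|_q\leq K$ after enlarging $K$. By Lemma~\ref{lem:control}, we may assume that $\delta$ is below any given constant. Then $J^*(\sigma^n)\leq J^*(\sigma^0)+\delta^p\leq-c$, and with \ref{R1} we obtain $c\leq\|\sigma^n\|\leq C$ for all $n$. With $\kappa$ from Lemma~\ref{lem:window} we set
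\begin{gather*}
\varepsilon\coloneqq\delta^{p-1},\qquad D\coloneqq\log(1/\varepsilon),\qquad T\coloneqq\lceil3\log D/\log(1/\theta)\rceil,\\
\eta\coloneqq D^{-3/\kappa},\qquad\zeta\coloneqq\eta/D,\qquad t\coloneqq\exp(-C_2T),\qquad\chi\coloneqq D^{-C_3}.
\end{gather*}
We first choose $C_2$ and then $C_3$ sufficiently large. The numbers $\zeta$, $t$, and $1/T$ are bounded from below by fixed powers of $1/D$, so $\chi$ and $\varepsilon$ can be taken smaller than any fixed power of them.

\textit{Step 1 (A stalling interval).}
Since $\cE_0\leq C$, there is $n\leq D^C$ with $\cE_n-\cE_{n+T+1}\leq\chi^2$. We relabel this index as $0$ and define componentwise
\begin{align*}
\Delta\coloneqq\max_{k\leq T}|\sigma^{k+1}-\sigma^k|/\sqrt{a^k}\qquad\text{and}\qquad V\coloneqq\sum_{k\leq T}|\sigma^{k+1}-\sigma^k|.
\end{align*}
By \eqref{eq:decay} we have $\|\Delta\|\leq2\chi$. By \ref{R1}, the Cauchy--Schwarz inequality, and $\|a^k\|_1\leq C$, we have $\|V\|\leq CT\chi$. For $\varepsilon\leq h\leq1$ and $k\leq T$ the following implications hold:
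\begin{align}
|\sigma_i^k|\geq h\quad&\Longrightarrow\quad|r_i^{k+1}-(\sigma_i^k)^{[q-1]}|\leq\Delta_i/\sqrt h,\label{eq:imp1}\\
\min_{1\leq j\leq T}|r_i^j|\geq h\quad&\Longrightarrow\quad|\sigma_i^T|\geq h^{p-1}/3.\label{eq:imp2}
\end{align}
The first follows from \eqref{eq:defect}. For the second we iterate $|\sigma_i^{j+1}|\geq h(|\sigma_i^j|\vee\varepsilon)^\theta$ and use $\theta^TD\leq1$.

\textit{Step 2 (Most weights are not small).}
For $k<T$ we apply Lemma~\ref{lem:zeros} to $(y,\tau)=(r^{k+1},\sigma^k)$ and denote the resulting sets by $Z_k$ and $F_k$. By \eqref{eq:imp1} we have $\mu(F_k)\leq4\chi^2t^{-3}$. The assumption $\delta\geq\exp(-M)$ gives $T\leq C\log M$. Our choice of constants thus ensures $\mu(Z_k)\leq1/(2KT)$. Let $t'\coloneqq t^{p-1}/6$ and
\begin{align*}
S\coloneqq\{V>t'\}\cup\bigcup_{k<T}Z_k,\qquad\text{so that }\mu(S)\leq1/K.
\end{align*}
Let $i\notin S$. Either $|\sigma_i^k|>t$ for some $k<T$, or \eqref{eq:imp2} applies with $h=t$. In both cases $|\sigma_i^k|\geq2t'$ for some $k\leq T$, and hence $|\sigma_i^k|\geq t'$ for all $k\leq T$.

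\textit{Step 3 (Stalling implies a small error).}
We combine \ref{R1}, \eqref{eq:imp1} on $S^c$, and the H\"older continuity of $x\mapsto x^{[q-1]}$. This yields
\begin{align*}
\|r^{k+1}-r^{T+1}\|\leq C\big(\chi/\sqrt{t'}+(T\chi)^{q-1}\big)\qquad\text{for all }k\leq T.
\end{align*}
So $Y\coloneqq\max_{k\leq T}|r^{k+1}-r^{T+1}|$ satisfies $\|Y\|\leq\zeta$. Let $i$ be any index. If $|\sigma_i^T|\geq\zeta^{p-1}/3$, we use \eqref{eq:imp1}. Otherwise $|\sigma_i^T|^{q-1}\leq\zeta$, and \eqref{eq:imp2} shows $|r_i^{T+1}|\leq\zeta+Y_i$. Altogether,
\begin{align*}
\varrho_T\leq2\zeta^{-(p-1)/2}\|\Delta\|+2\zeta+\|Y\|\leq4\zeta.
\end{align*}
By \eqref{eq:reliable} and the monotonicity of the energy, $\|e^k\|\leq C\zeta\leq\eta$ for all $k\geq T$.

\textit{Step 4 (Contraction).}
Since $\theta^T\leq\eta^\kappa=D^{-3}$, Lemma~\ref{lem:window} gives $\|e^{k+T}\|\leq\frac12\|e^k\|+C\varepsilon$ for all $k\geq T$. Hence $\|e^k\|\leq C\varepsilon$ for all $k\geq CDT$. Lemma~\ref{lem:linear}\ref{L2} and \eqref{eq:smin} transfer this bound to $|u^{k+1}-u|_2$. The total number of steps is at most $D^C+CDT$, which is bounded by a power of $\log(1/\delta)$.
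\end{proof}

\end{document}
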